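\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Distributed Multi-Proximal\\ Resource Allocation over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the two multi-proximal algorithms of Wei, Shang, Fang, Zeng, Dou and Pardalos converge to the optimal allocation. The costs are nonsmooth, the directed graph may be weight-unbalanced, and the assumptions and gain conditions are the original ones. A single differential inequality covers both the algorithm that knows the left eigenvector of the Laplacian and the algorithm that estimates it. By Gronwall's inequality, the allocation error and its derivative are square integrable, so the error tends to zero. No integral input-to-state stability theory, converse Lyapunov theorem or invariance principle is needed. An appendix treats extended-valued costs for which no Lagrange multiplier exists.
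\end{abstract}

\section{Introduction}

This paper concerns a network of agents that divide a fixed resource at minimum total cost while communicating over a strongly connected directed graph. Each agent has a smooth strongly convex cost and several nonsmooth convex costs, whose proximal operators can be evaluated only one at a time. Wei et al.\ \cite{Wei} designed two continuous-time algorithms for this problem. The first uses the positive left null vector $h$ of the Laplacian, and the second estimates $h$ online. Their main result \cite[Theorem 2]{Wei} is the convergence of the second algorithm, which they derive from the convergence of the first \cite[Theorem 1]{Wei}. We prove both statements by one calculation.

\subsection*{Literature review}

The analysis in \cite{Wei} extends that of the double proximal algorithm in \cite{Double}. For known $h$, it combines a Lyapunov candidate with the invariance principle and a semistability result. For estimated $h$, it splits the vector field into three parts and studies three systems in turn. The last of these requires integral input-to-state stability (iISS) with respect to a set, a converse Lyapunov theorem, and derivatives of distances to sets of equilibria. We know of no other proof for these algorithms. The later multi-proximal method in \cite{Huang} uses derivative feedback and is a different dynamical system. Our comments on \cite{Wei} refer to its arXiv version; we have not examined the proofs in the journal version.

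The ingredients of our proof have earlier sources. Adding the integral of a nonlinearity to a quadratic form, and applying $1+d/dt$ to the linear part of the system, is the Lur'e--Postnikov and Popov method \cite[Section 7.1]{Khalil}. The closest construction for resource allocation is that of Yi, Hong and Liu \cite{Yi}. They treat projected dynamics on undirected graphs with Fukushima's regularized gap function \cite{Fukushima} plus a squared distance, and our Lyapunov function is a proximal relative of theirs. The two quadratic forms in it are taken from \cite{Wei}, although we evaluate the network form at different arguments. Dissipativity of the network part on unbalanced graphs is also used in \cite{Li}, for smooth consensus optimization.

\subsection*{Contribution}

\textbf{(i)} Both theorems of \cite{Wei} are obtained by adding four elementary inequalities. The estimator contributes one error term with an integrable coefficient, so it needs no separate stability theory.

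\textbf{(ii)} The proof avoids a faulty estimate in \cite{Wei}. The Lyapunov candidate used there can increase along trajectories, even when $h$ is known (Example~\ref{ex:V}).

\textbf{(iii)} The short proof applies whenever a Lagrange multiplier exists. This includes all real-valued costs, as in the problem formulation of \cite{Wei}, and every case in which the equilibrium used in \cite{Wei} exists. With indicator functions, feasibility alone does not provide a multiplier (Example~\ref{ex:KKT}). The appendix proves convergence in that case too, so no assumption is added.

\subsection*{Organization}

Section 2 collects facts on graphs and proximal operators, and Section 3 states the problem. Section 4 contains the algorithms and the convergence proof. Section 5 gives the two examples, and Section 6 concludes.

\section{Mathematical Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $v_1,\dots,v_n\in\R^q$ are the blocks of $v\in\R^{nq}$. The letters $C$ and $\rho$ denote positive constants that do not depend on time and may change from line to line.

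\subsection{Graph Theory}

Let $\mathcal G$ be a strongly connected directed graph on $n\ge2$ nodes, with nonnegative adjacency matrix $\mathcal A$ and Laplacian $L_n=\diag(\mathcal A\one_n)-\mathcal A$. We use the following standard consequences of the Perron--Frobenius theorem \cite{Bullo}. Zero is a simple eigenvalue of $L_n$, and the other eigenvalues have positive real parts. There is a positive vector $h$ with $h^TL_n=0$ and $\sum_ih_i=1$. Put
\[
L=L_n\otimes I_q,\qquad H=\diag(h)\otimes I_q,\qquad \|v\|_H^2=v^THv,\qquad h^*=\min_ih_i .
\]
The symmetric part of $\diag(h)L_n$ is the Laplacian of a connected undirected graph. Let $\lambda_2$ be its smallest positive eigenvalue, and let $v_\perp$ have the blocks $v_i-\frac1n\sum_kv_k$. Then
\begin{equation}\label{gap}
v^THLv\ge\lambda_2\|v_\perp\|^2 .
\end{equation}

\begin{lem}\label{lem:Y}
Let $Y(t)=\diag\big((e^{-L_nt})_{11},\dots,(e^{-L_nt})_{nn}\big)\otimes I_q$. For $t\ge0$, the matrix $Y(t)$ is invertible, and both $H^{-1}-Y^{-1}(t)$ and its derivative have norm at most $Ce^{-\rho t}$.
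\end{lem}

\begin{proof}
For large $k$ the matrix $kI_n-L_n$ is nonnegative, so $(e^{-L_nt})_{ii}\ge e^{-kt}>0$. By the spectral facts above, $e^{-L_nt}-\one_nh^T$ and its derivative decay exponentially. The diagonal entries therefore tend to $h_i>0$ and stay away from zero, which gives the bounds for their reciprocals.
\end{proof}

\subsection{Proximal Operator}

For a closed proper convex function $f$, define
\[
\Phi_f(u)=\max_\delta\big\{u^T\delta-\tfrac12\|\delta\|^2-f(\delta)\big\}.
\]
The unique maximizer is $p=\prox_f[u]$, and it satisfies $u-p\in\partial f(p)$. The map $\prox_f$ is nonexpansive. By Moreau's theorem, $\Phi_f$ is continuously differentiable with $\nabla\Phi_f=\prox_f$ \cite[Theorem 31.5]{Rock}. If $f(0)=0$, the subgradient inequality between $p$ and $0$ gives
\begin{equation}\label{prox}
p^T(u-p)\ge f(p),\qquad\text{and hence}\qquad \Phi_f(u)\ge\tfrac12\|p\|^2 .
\end{equation}

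\section{Problem Description}

Let $m\ge2$ and $d\in\R^{nq}$. The resource allocation problem is
\begin{equation}\label{problem}
\min_{x\in\R^{nq}}F(x)=\sum_{j=0}^mF^j(x)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i,
\qquad\text{where } F^j(x)=\sum_{i=1}^nf_i^j(x_i).
\end{equation}
The assumptions are those of \cite{Wei}.

\begin{assum}\label{A1}
Each $f_i^0$ is of class $C^2$ and strongly convex with modulus $c>m-1$.
\end{assum}
\begin{assum}
For $1\le j\le m$, each $f_i^j$ is closed, proper and convex, with a computable proximal operator.
\end{assum}
\begin{assum}
The directed graph $\mathcal G$ is strongly connected.
\end{assum}
\begin{assum}\label{A4}
Some point with finite cost satisfies the constraint in \eqref{problem}.
\end{assum}

Since $F$ is closed and strongly convex, \eqref{problem} has a unique solution $x^*$. A vector $\mu\in\R^q$ is a \emph{Lagrange multiplier} if
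\begin{equation}\label{KKT}
\sum_{j=0}^m\xi^j=\one_n\otimes\mu\qquad\text{for some }\xi^j\in\partial F^j(x^*).
\end{equation}
By the subdifferential sum rule \cite[Theorem 23.8]{Rock}, a multiplier exists if some feasible point lies in the relative interior of the domain of every $F^j$. In particular, one always exists for real-valued costs.

\section{Convergence of the Multi-Proximal Algorithms}

This section first writes both algorithms as one error system and then proves its convergence. A sum over $j<m$ runs over $j=1,\dots,m-1$.

\subsection{Algorithms with Known and Estimated Left Eigenvector}

The algorithms of \cite{Wei} are
\begin{equation}\label{alg}
\begin{aligned}
\dot x&=\prox_{F^m}\Big[x-\nabla F^0(x)+v+\gamma\sum_{j<m}z^j\Big]-x,\\
\dot z^j&=\prox_{F^j}[x-\gamma z^j]-x,\qquad j=1,\dots,m-1,\\
\dot v&=-Y^{-1}(x-d)-\alpha Lv-w,\\
\dot w&=\alpha Lv,\qquad w(0)=0,
\end{aligned}
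\end{equation}
with arbitrary $x(0)$, $z^j(0)$ and $v(0)$. In the first algorithm, $Y=H$. In the second, $Y=\diag(y_1^1,\dots,y_n^n)\otimes I_q$, where $\dot y=-(L_n\otimes I_n)y$ and $y_i(0)$ is the $i$-th unit vector of $\R^n$. This is the matrix $Y(t)$ of Lemma~\ref{lem:Y}. The gain conditions of \cite{Wei} are
\begin{equation}\label{gains}
0<\gamma<\frac1{m-1},\qquad \alpha>\frac{(\eta+1)^2}{\eta\lambda_2},\qquad \eta>\max\Big\{\frac1{b_2h^*}-1,\,0\Big\},
\end{equation}
where $b_2=c-\frac{(1+\gamma)(m-1)}{2\beta}$ and $\frac{(1+\gamma)(m-1)}{2c}<\beta<\frac2{1+\gamma}$.

Set $\theta=1/(\eta+1)\in(0,1)$. These conditions give $\theta/h^*<b_2<c-(m-1)(1+\gamma)^2/4$, and therefore
\begin{equation}\label{kappa}
\alpha(1-\theta)\lambda_2>\frac1\theta,\qquad
\kappa:=c-\frac{(m-1)(1+\gamma^2)}4-\frac\theta{h^*}>0 .
\end{equation}

We next move the solution to the origin. Take vectors $\xi^0,\dots,\xi^m$ whose sum has the form $\one_n\otimes\mu$. Replace each $F^j$ by
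\[
\delta\mapsto F^j(x^*+\delta)-F^j(x^*)-(\xi^j)^T\delta,
\]
whose proximal operator is $u\mapsto\prox_{F^j}[u+x^*+\xi^j]-x^*$. Replace $x,z^j,v,w,d$ by
\[
x-x^*,\qquad z^j+\xi^j/\gamma,\qquad v-\one_n\otimes\mu,\qquad w+H^{-1}(x^*-d),\qquad d-x^*,
\]
and keep the old names. Now $F^j(0)=0$, and the goal is $x(t)\to0$. Write
\[
g=\nabla F^0(x),\qquad u^j=x-\gamma z^j\ \ (j<m),\qquad u^m=x-g+v+\gamma\sum_{j<m}z^j,\qquad p^j=\prox_{F^j}[u^j],
\]
and abbreviate $u=u^m$ and $p=p^m$. Then \eqref{alg} becomes
\begin{gather}
x+\dot x=p,\qquad x+\dot z^j=p^j\ \ (j<m),\label{local}\\
\dot v=-H^{-1}x-\alpha Lv-w+r,\qquad \dot w=\alpha Lv,\qquad \sum_ih_iw_i=0,\label{net}
\end{gather}
where $r=(H^{-1}-Y^{-1})(x-d)$. The last identity in \eqref{net} holds at $t=0$ because $x^*$ is feasible, and it persists because $h^TL_n=0$.

\subsection{Convergence Analysis}

For the linear system \eqref{net} we use the positive definite quadratic form
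\[
S(\nu,\omega)=\frac{1-\theta}2\|\nu\|_H^2+\frac\theta2\|\nu+\omega\|_H^2 ,
\]
which is a multiple of the form $V_3$ in \cite{Wei}.

\begin{lem}\label{lem:net}
Suppose that \eqref{kappa} holds and that \eqref{net} holds with functions $(a,\nu,\omega,b)$ in place of $(x,v,w,r)$. Then
\[
\frac d{dt}S(\nu,\omega)\le-a^T\nu+\frac\theta{2h^*}\|a\|^2-\frac\theta4\|\omega\|_H^2+(\nu+\theta\omega)^THb .
\]
\end{lem}

\begin{proof}
Differentiation gives
\[
\frac d{dt}S(\nu,\omega)=-(\nu+\theta\omega)^T(a+H\omega-Hb)-\alpha(1-\theta)\nu^THL\nu .
\]
By \eqref{gap} and \eqref{kappa}, $\alpha(1-\theta)\nu^THL\nu\ge\|\nu_\perp\|^2/\theta$. Since $\sum_ih_i\omega_i=0$ and $h^*\le h_i\le1$,
\[
-\nu^TH\omega=-\nu_\perp^TH\omega\le\frac1\theta\|\nu_\perp\|^2+\frac\theta4\|\omega\|_H^2,\qquad
-\theta\omega^Ta\le\frac\theta2\|\omega\|_H^2+\frac\theta{2h^*}\|a\|^2 .
\]
Substituting these three bounds proves the lemma.
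\end{proof}

From now on, let $\nu=v+\dot v$ and $\omega=w+\dot w$. Our Lyapunov function is
\begin{equation}\label{W}
W=\Phi_{F^m}(u)+x^Tg+\frac\gamma2\sum_{j<m}\big(\|z^j-x\|^2-\|x\|^2\big)+S(\nu,\omega).
\end{equation}
The following statement comprises Theorems 1 and 2 of \cite{Wei}.

\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A4} and the conditions \eqref{gains} hold. With either the known or the estimated left eigenvector, every solution of \eqref{alg} exists for all $t\ge0$, and $x(t)$ converges to the solution of problem \eqref{problem}.
\end{thm}

\begin{proof}
Make the change of variables with the subgradients $\xi^j$ in \eqref{KKT}. (Extended-valued costs without a multiplier are treated in the appendix.) Every $F^j$ then has its minimum value $0$ at the origin. By \eqref{prox} and strong convexity,
\begin{equation}\label{sector}
(p^j)^T(u^j-p^j)\ge0\quad(1\le j\le m),\qquad x^Tg\ge c\|x\|^2,\qquad \dot x^T\dot g\ge c\|\dot x\|^2 .
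\end{equation}
Since $c>1$ and $\gamma(m-1)<1$, it follows from \eqref{prox} and \eqref{sector} that
\begin{equation}\label{lower}
W\ge\frac12\|p\|^2+\frac12\|x\|^2+\frac\gamma2\sum_{j<m}\|z^j-x\|^2+S(\nu,\omega).
\end{equation}
The right side of \eqref{alg} is locally Lipschitz, so there is a unique $C^1$ solution on a maximal interval $[0,T)$. By \eqref{net}, $\dot v$ and $\dot w$ are also $C^1$. Hence $W$ is $C^1$.

\textbf{i)} We differentiate the four parts of $W$. For the first, $p^T(u-p)\ge0$ gives
\begin{equation}\label{d1}
\frac d{dt}\Phi_{F^m}(u)=p^T\dot u\le p^T(u+\dot u-p)
=-p^T(g+\dot g)+p^T\nu+\gamma\sum_{j<m}p^T(z^j+\dot z^j).
\end{equation}
For the second, $p=x+\dot x$ gives
\begin{equation}\label{d2}
\frac d{dt}(x^Tg)=p^T(g+\dot g)-x^Tg-\dot x^T\dot g\le p^T(g+\dot g)-c\big(\|x\|^2+\|\dot x\|^2\big).
\end{equation}
For the third, fix $j<m$ and write $z=z^j$. The first inequality in \eqref{sector} reads $(x+\dot z)^T(\gamma z+\dot z)\le0$. Therefore
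\begin{equation}\label{d3}
\begin{aligned}
\frac\gamma2\frac d{dt}\big(\|z-x\|^2-\|x\|^2\big)
&=-\gamma p^T(z+\dot z)+\gamma z^T(x+\dot z)+\gamma\dot x^T\dot z\\
&\le-\gamma p^T(z+\dot z)+\dot z^T(\gamma\dot x-x)-\|\dot z\|^2\\
&\le-\gamma p^T(z+\dot z)+\tfrac14\|\gamma\dot x-x\|^2 .
\end{aligned}
\end{equation}
For the fourth, add \eqref{net} to its time derivative. This shows that $(p,\nu,\omega,r+\dot r)$ satisfies \eqref{net}, so Lemma~\ref{lem:net} gives
\begin{equation}\label{d4}
\frac d{dt}S(\nu,\omega)\le-p^T\nu+\frac\theta{2h^*}\|p\|^2+(\nu+\theta\omega)^TH(r+\dot r).
\end{equation}

\textbf{ii)} Add \eqref{d1}--\eqref{d4}, taking \eqref{d3} once for each $j<m$. The entire right side of \eqref{d1} cancels. For the remaining squares, use
\[
\|\gamma\dot x-x\|^2\le(1+\gamma^2)\big(\|x\|^2+\|\dot x\|^2\big),\qquad \|p\|^2\le2\big(\|x\|^2+\|\dot x\|^2\big).
\]
If $h$ is known, then $r=0$. Otherwise Lemma~\ref{lem:Y} gives $\|r+\dot r\|\le Ce^{-\rho t}(1+\|x\|+\|p\|)$. In both cases, \eqref{lower} bounds the last term of \eqref{d4} by $Ce^{-\rho t}(1+W)$. We obtain
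\begin{equation}\label{key}
\dot W\le-\kappa\big(\|x\|^2+\|\dot x\|^2\big)+Ce^{-\rho t}(1+W).
\end{equation}

\textbf{iii)} By Gronwall's inequality, $1+W(t)\le e^{C/\rho}(1+W(0))$ on $[0,T)$. By \eqref{lower}, $x$, $z^j$, $\nu$ and $\omega$ are bounded. So are $v$ and $w$, because $\dot v=\nu-v$ and $\dot w=\omega-w$. Thus $T=\infty$. Since $W\ge0$, integrating \eqref{key} gives
\[
\int_0^\infty\big(\|x\|^2+\|\dot x\|^2\big)\,dt<\infty .
\]
The function $\|x\|^2$ and its derivative $2x^T\dot x$ are therefore both integrable, and so $x(t)\to0$.
\end{proof}

\begin{rem}
The proximal inequality pairs the multiplier with $x+\dot x$, whereas the network \eqref{net} is driven by $x$. If $S$ is evaluated at $(v,w)$, a term $v^T\dot x$ is left over. The Laplacian cannot absorb it, because it does not control the consensus part of $v$. Evaluating $S$ at $(v+\dot v,w+\dot w)$ makes $x+\dot x$ the input of the network, and $\Phi_{F^m}$ supplies the matching term $p^T\dot v$.
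\end{rem}

\section{Examples}

The two examples in this section support contributions (ii) and (iii). Neither is used in the proofs.

\begin{exmp}\label{ex:V}
In our variables, the Lyapunov candidate of \cite{Wei} is $\eta+1$ times
\[
V=\frac12\|x\|^2+F^0(x)+\frac\gamma2\sum_{j<m}\big(\|z^j-x\|^2-\|x\|^2\big)+S(v,w).
\]
Take $q=1$, $d=0$, $Y=H$, $F^0(x)=\frac c2\|x\|^2$, and $F^j=0$ for $j\ge1$. At the initial state $x=\one_n$, $v=k\one_n$, $z^j=w=0$, we have $\dot x=(k-c)\one_n$, $\dot v=-H^{-1}\one_n$ and $\dot z^j=\dot w=0$. Hence
\[
\dot V=n\big[(1+c)(k-c)-k\big]=nc(k-c-1),
\]
which is positive for $k>c+1$, whatever the gains. The discrepancy arises between (32) and (35) of \cite{Wei}, where \eqref{gap} is used with $\|v\|$ in place of $\|v_\perp\|$. Theorem~\ref{main} shows that the convergence statements of \cite{Wei} are nevertheless correct.
\end{exmp}

\begin{exmp}\label{ex:KKT}
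Let $n=m=q=2$ and $d_1=d_2=(1,0)^T$. Take $f_1^0(\delta)=\|\delta-(0,1)^T\|^2$, $f_2^0(\delta)=\|\delta\|^2$ and $f_i^1=0$, and let $f_i^2$ be the indicator function of the closed unit disc. The only feasible point is $x_1=x_2=(1,0)^T$, where the normals to the disc are horizontal. In \eqref{KKT}, the second coordinate of $\mu$ would have to equal both $-2$ and $0$. Thus the problem is feasible but has no multiplier.
\end{exmp}

\section{Conclusion}

The convergence of both multi-proximal algorithms has been reduced to the differential inequality \eqref{key}, under the original gain conditions. The argument uses the estimator only through the decay of $H^{-1}-Y^{-1}$ and its derivative. It therefore applies to any smooth estimator that satisfies the conclusion of Lemma~\ref{lem:Y}.

\appendix
\section{Extended-Valued Costs without a Multiplier}

Here we prove Theorem~\ref{main} when \eqref{KKT} has no solution. In this case \eqref{alg} has no equilibrium with $\sum_ih_iw_i=0$, so it lies outside the argument of \cite{Wei}. The function $G$ below adapts the Lyapunov function for perturbed best response dynamics in \cite{HS}; see \cite{FS} for the passivity viewpoint.

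For $j\ge1$, let $\xi^j$ be the slope of an affine minorant of $F^j$. Put $\xi^0=-\sum_{j\ge1}\xi^j$ and $\mu=0$, and make the change of variables of Section 4.1. Then \eqref{local} and \eqref{net} hold, every $F^j$ is bounded below, $F^j(0)=0$, and $F\ge0$ on $\{x:\sum_ix_i=0\}$. Write $\varepsilon(t)$ for any bound of the form $Ce^{-\rho t}$, and set
\[
\sigma=\|\dot x\|+\sum_{j<m}\|\dot z^j\|+\|\dot v\|+\|\dot w\|+\|r\| .
\]

\textbf{i) Growth.} Decrease $c$ slightly, keeping $c>1$ and $\kappa>0$. Then \eqref{sector} holds up to additive constants, and hence so do \eqref{lower} and \eqref{key}. Gronwall's inequality gives $W\le C(1+t)$. As before, the solution is global, and $x,p,z^j,v,w,\dot v,\dot w$ and $x^Tg$ are $O(1+t)$. For unit vectors $\delta$, convexity gives $g^T\delta\le x^Tg+F^0(\delta)-F^0(x)$. Thus $\|g\|\le x^Tg+C$, and $u=O(1+t)$. Consequently $r$, $\dot r$ and $e^{-t}(u-p)$ have norms at most $\varepsilon(t)$.

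\textbf{ii) Velocities.} The function $F^m(p)=u^Tp-\frac12\|p\|^2-\Phi_{F^m}(u)$ is continuous in $t$. Define
\[
s(t)=\int_0^te^{\tau-t}F^m(p(\tau))\,d\tau,\qquad R=s-F^m(p)+(u-p)^T\dot x .
\]
At time $t$, average the inequality $F^m(\delta)\ge F^m(p)+(u-p)^T(\delta-p)$ over $\delta=p(\tau)$ with weight $e^{\tau-t}d\tau$ and $\delta=0$ with weight $e^{-t}$. By \eqref{local}, the mean of $\delta$ is $x-e^{-t}x(0)$. Hence $R\ge-e^{-t}(u-p)^Tx(0)\ge-\varepsilon(t)$. Let
\[
G=\Phi_{F^m}(u)+s+\tfrac12\|x\|^2-u^Tx=R+\tfrac12\|\dot x\|^2 .
\]
Using $\dot s=F^m(p)-s$, we find
\[
\dot G=\dot x^T\dot u-\|\dot x\|^2-R\le-c\|\dot x\|^2+\dot x^T\dot v+\gamma\sum_{j<m}\dot x^T\dot z^j+\varepsilon(t).
\]
Each $\dot z^j$ is locally Lipschitz, and monotonicity of $\partial F^j$ gives $(\dot p^j)^T(\dot u^j-\dot p^j)\ge0$ almost everywhere. Thus
\[
\gamma(\dot z^j)^T(\dot x+\ddot z^j)\le-(\ddot z^j)^T(\dot x+\ddot z^j)\le\tfrac14\|\dot x\|^2 .
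\]
Put $K=G+\frac\gamma2\sum_{j<m}\|\dot z^j\|^2+S(\dot v,\dot w)$. The last two estimates, together with Lemma~\ref{lem:net} applied to $(\dot x,\dot v,\dot w,\dot r)$, give
\[
\dot K\le-\kappa\|\dot x\|^2-\tfrac\theta4\|\dot w\|_H^2+\varepsilon(t)\quad\text{almost everywhere.}
\]
Since $G\ge\frac12\|\dot x\|^2-\varepsilon(t)$, it follows that $\sigma$ is bounded and $\dot x,\dot w\in L^2(0,\infty)$.

\textbf{iii) A convergent upper bound for the error.} Define
\[
D=x^Tg-F^0(x)+\sum_{j=1}^m\Big(\Phi_{F^j}(u^j)-\tfrac12\|x\|^2\Big)+v^THw .
\]
From \eqref{gap}, \eqref{net} and the definition of $u^j$, we have
\begin{equation}\label{ids}
\begin{gathered}
x+Hw=H(r-\dot v-\dot w),\qquad \sum_{j=1}^mu^j=mx-g+v,\\
v^THw=v_\perp^THw,\qquad \|v_\perp\|\le C\|\dot w\| .
\end{gathered}
\end{equation}
Strong convexity gives $x^Tg-F^0(x)\ge\frac c2\|x\|^2$, and \eqref{prox} gives $\Phi_{F^j}(u^j)-\frac12\|x\|^2\ge x^T(p^j-x)$. With \eqref{local} and \eqref{ids}, these yield
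\begin{equation}\label{Dlow}
D\ge\tfrac c2\|x\|^2-C\sigma(\|x\|+\sigma).
\end{equation}
Differentiating $D$, and using \eqref{ids}, $\dot x^T\dot g\ge0$ and Young's inequality, we get
\begin{align*}
\dot D&=\dot v^T(x+Hw)+v_\perp^TH\dot w+\sum_{j=1}^m(p^j-x)^T\dot u^j\\
&=\dot v^TH(r-\dot v-\dot w)+v_\perp^TH\dot w+\dot x^T(\dot x-\dot g+\dot v)+\sum_{j<m}(\dot z^j)^T\big((1+\gamma)\dot x-\gamma\dot z^j\big)\\
&\le-\frac12\|\dot v\|_H^2-\frac\gamma2\sum_{j<m}\|\dot z^j\|^2+C\big(\|\dot x\|^2+\|\dot w\|^2+\|r\|^2\big).
\end{align*}
The last term is integrable, and $D$ is bounded below by \eqref{Dlow}. Hence $D$ has a finite limit $D_\infty$, and $\sigma\in L^2$. By \eqref{Dlow}, $x$ is bounded. Therefore $x,z^j,v,w,g,r$ have bounded derivatives, and \eqref{local}--\eqref{net} show that $\sigma$ is Lipschitz on $[0,\infty)$. Thus $\sigma\to0$, and
\[
\limsup_{t\to\infty}\tfrac c2\|x(t)\|^2\le D_\infty .
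\]

\textbf{iv) The limit.} It remains to show that $D_\infty\le0$. By \eqref{local}, \eqref{net} and \eqref{ids}, the quantities $p^j-x$, $v_\perp$, $v^THw$ and $\sum_ix_i$ tend to zero. Put $\Psi=F^0(x)+\sum_{j=1}^mF^j(p^j)$. Every cluster point of $x(t)$ satisfies the resource constraint, so lower semicontinuity gives $\liminf\Psi\ge0$. Expanding $\Phi_{F^j}$ and using \eqref{ids},
\begin{align*}
D+\Psi&=x^Tg+(mx-g+v)^Tp+\sum_{j<m}(u^j)^T(p^j-p)-m\|x\|^2+o(1)\\
&=v^Tp-\gamma\sum_{j<m}(z^j)^T(\dot z^j-\dot x)+o(1).
\end{align*}
Let $\zeta=\sum_i(h_iv_i-x_i)$. Then $\dot\zeta=\sum_i(h_ir_i-p_i)$, $v_i-\zeta\to0$ for each $i$, and $\|\zeta\|\,\|r\|\to0$. Hence the nonnegative function $N=\frac12\|\zeta\|^2+\frac\gamma2\sum_{j<m}\|z^j-x\|^2$ satisfies
\[
\dot N=-v^Tp+\gamma\sum_{j<m}(z^j)^T(\dot z^j-\dot x)+o(1)=-D-\Psi+o(1).
\]
If $D_\infty>0$, then $N\to-\infty$, which is impossible. Therefore $x(t)\to0$. \qed

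\end{document}
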